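# Flatness Provably Saves Exactly One Layer of a ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD with label noise implicitly penalizes the trace of the Hessian, and weight decay penalizes the norm of the weights. By discarding higher-order terms in the all-layer margin, Damian, Ma and Lee suggested that the test error is at most the sum of the layer norms times $\sqrt{\text{trace}/n}$. We show that for ReLU networks this bound is true at depth two and false at every larger depth, and we determine what holds in its place. If the $D$ layers have Frobenius norm at most $M$ and the trace is at most $r$, the minimax sample complexity for error $\epsilon$ is $\tilde\Theta(\min\{(M^2r)^{D-1}/\epsilon^D,\ M^{2D}/\epsilon\})$. Flatness therefore removes exactly one layer from the product of norms. The rate is attained by raising the thresholds in the last hidden layer of a flat interpolant. We also give a distribution on which two-layer networks need $\tilde\Omega(k^2)$ samples with weight decay alone, but only $\tilde O(k)$ when the trace is penalized too.

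## 1 Introduction

An overparametrized network has many global minimizers of its training loss, and a long-standing hypothesis is that the flat ones generalize. The optimization side of this hypothesis is well understood for label noise SGD. Blanc et al. [6], Damian et al. [7] and Li et al. [11] proved that it decreases the trace of the Hessian, or a function comparable to it. The statistical side is less complete. Flatness alone is not enough, since Wen et al. [20] showed that a flattest interpolant can memorize its training set. The natural repair is to control the norm of the weights as well.

Damian et al. [7, Section 6.2] propose a specific form of this repair. Let $R(\theta)$ be the trace of the Hessian at a network that interpolates $n$ binary labels, and let $\mathcal C_l$ be a norm of layer $l$. Their bound reads
$$
\text{test error}\ \lesssim\ \Big(\sum_{l=1}^D\mathcal C_l\Big)\sqrt{\frac{R(\theta)}{n}}. \tag{1}
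$$
They obtain it by linearizing the all-layer margin of Wei and Ma [19], and they flag it as informal. The same pairing of norm and sharpness appears in PAC-Bayes arguments [14, 17]. If (1) held, flatness would replace the product of layer norms in the standard bounds [8] by a sum.

The known rigorous bounds keep what (1) drops. The Jacobian bound of Wei and Ma [19] needs smooth activations and has secondary terms involving all interlayer Jacobians. The bound of Nagarajan and Kolter [13] covers ReLU networks but grows with the inverse of the preactivations. A separate line of work derives generalization from flatness for two-layer networks under assumptions on the data [12, 15, 18, 21]. To our knowledge, (1) has been neither proved nor refuted for ReLU networks of any depth.

This paper decides (1) at every depth and finds the best guarantee that the Frobenius norms and the trace can give. The table lists the number of samples needed for error $\epsilon$ when each layer has norm at most $M$ and the trace is at most $r$.

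| Information used | Samples, up to logarithmic factors |
|---|---|
| Norms only | $M^{2D}/\epsilon$ |
| Norms and trace, as predicted by (1) | $M^2r/\epsilon^2$ |
| Norms and trace (Theorem 1, tight) | $\min\{(M^2r)^{D-1}/\epsilon^D,\ M^{2D}/\epsilon\}$ |
| Norms and trace, with biases (Proposition 3, tight) | $\min\{M^{2(D-1)}r/\epsilon^2,\ M^{2D}/\epsilon\}$ |

At depth two the saved layer is enough to prove (1) for the trained network itself, at any width. It also gives a quadratic separation in sample complexity between weight decay alone and weight decay combined with the label noise regularizer.

Section 2 states the main results and Section 3 sketches the proofs. Section 4 gives the counterexamples to (1). Section 5 treats biases and smooth activations, and Section 6 discusses consequences. The appendices complete the proofs.

## 2 Problem Setup and Main Results

### 2.1 Notation

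We use the architecture in [7, Section 6.2] with $\sigma(z)=\max(z,0)$. A network of depth $D\ge2$ has parameters $\theta=(W_1,\dots,W_D)$ of arbitrary widths and computes
$$
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}),\qquad f_\theta(x)=W_Dh_{D-1}=\sum_j a_j\,\sigma(p_j(x)).
$$
Here $a_j$ are the entries of $W_D$, $w_j$ are the rows of $W_{D-1}$, and $p_j(x)=\langle w_j,h_{D-2}\rangle$. We write $\Pi=\prod_{l<D}\|W_l\|_F$ for the product of all norms but the last. Gradients are taken in $\theta$, with $\sigma'(0)=0$.

**Assumption 1 (Data).** The $n$ training points are i.i.d., with $x\in\mathbb R^d$, $1\le\|x\|\le2$ and $y\in\{-1,1\}$.

This covers inputs in the unit ball with a constant coordinate appended. We write $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for averages over the training set, and $\mathrm{err}(f)=\mathbb P[yf(x)\le0]$. An *interpolant* is a $\theta$ with $f_\theta(x_i)=y_i$ for all $i$.

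The letter $C$ denotes absolute constants and $\zeta\in(0,1)$ is a failure probability. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors depending only on $D$ and powers of $\log(n/\zeta)$. It never hides dependence on $d$ or on the widths.

### 2.2 The Regularizer $R(\theta)$

Let $L(\theta)=\frac12\hat{\mathbb E}(f_\theta(x)-y)^2$ and define
$$
R(\theta)=\hat{\mathbb E}\,\|\nabla f_\theta(x)\|^2 .
$$
At an interpolant where no preactivation vanishes on the training set, $R(\theta)=\operatorname{tr}\nabla^2L(\theta)$. All of our ReLU counterexamples are of this kind.

The regularizer of [7] at step size $\eta$ is $R_\eta=-\frac1{2\eta}\operatorname{tr}\log(I-\frac\eta2\nabla^2L)$. Their step size assumption gives $\eta\|\nabla^2L\|\le2-\nu$ for a constant $\nu$. At such an interpolant this implies $R/4\le R_\eta\le R/(2\nu)$, so the two are interchangeable in (1).

For $\mathcal C_l$ we take the complexity of [19, Theorem 3.1] with zero reference matrices and without its logarithmic factor:
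$$
\mathcal C_l=\min\big\{\sqrt{\bar d}\,\|W_l\|_F,\ \|W_l\|_{1,1}\big\}.
$$
Here $\bar d$ is the largest layer dimension, including $d$, and $\|\cdot\|_{1,1}$ sums the absolute values of the entries. Note that $\mathcal C_l\ge\|W_l\|_F$.

To measure what norms and flatness can guarantee, we use the following minimax error.

**Definition 1.** A distribution is *$(M,r)$-flat* if some network of depth $D$ satisfies $f_\theta(x)=y$ almost surely, $\max_l\|W_l\|_F\le M$ and $\mathbb E\|\nabla f_\theta(x)\|^2\le r$. Let $\mathcal E_n(M,r)$ be the supremum over $d$ of the minimax expected error over such distributions. The minimum is over all learning rules that use $n$ samples.

### 2.3 Shifted Networks

A neuron that is inactive on the training set contributes nothing to $R(\theta)$, yet it may be slightly active on most test points. Section 4 shows that this can ruin a flattest interpolant. Raising the thresholds of the last hidden layer removes the problem.

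**Definition 2.** For $t>0$, the *shifted network* and its *active mass* are
$$
f^t_\theta(x)=\sum_ja_j\,\sigma\big(p_j(x)-t|a_j|\big),\qquad A^t(x)=\sum_ja_j^2\,\mathbf 1\{p_j(x)>t|a_j|\}.
$$
We write $A(x)$ for the active mass at $t=0$.

The thresholds are proportional to $|a_j|$ so that
$$
|f_\theta(x)-f_\theta^t(x)|\le tA(x). \tag{2}
$$

### 2.4 Main Results

**Theorem 1 (Any depth).** Let $D\ge2$.

(a) With probability at least $1-\zeta$, every interpolant $\theta$ satisfies
$$
\mathrm{err}(f_\theta^t)\le\tilde O\left(\Big(\frac{\Pi^2R(\theta)^{D-1}}{n}\Big)^{1/D}\right)\qquad\text{for }\ t=\frac12\Big(\frac{\Pi^2}{nR(\theta)}\Big)^{(D-1)/D}.
$$

(b) For all $n\ge2$, $M\ge8$ and $r\ge6D$,
$$
\mathcal E_n(M,r)=\tilde\Theta\left(\min\Big\{1,\ \Big(\frac{(M^2r)^{D-1}}{n}\Big)^{1/D},\ \frac{M^{2D}}n\Big\}\right).
$$

The restrictions on $M$ and $r$ are mild, since $(M,r)$-flat distributions exist only when $M\ge1/2$ and $r\ge D$. For fixed $r$ and fixed accuracy, the sample complexity grows as $M^{2(D-1)}$. Without flatness it grows as $M^{2D}$, and (1) predicts $M^2$.

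At depth two the shift can be removed.

**Theorem 2 (Two layers).** Let $D=2$. Let $\ell(\hat y,y)\ge0$ be 1-Lipschitz in $\hat y$, with $\ell(0,y)\le1$. With probability at least $1-\zeta$, every $\theta$ with $\|W_1\|_F^2R(\theta)\le n$ satisfies
$$
\mathbb E\,\ell(f_\theta(x),y)-\hat{\mathbb E}\,\ell(f_\theta(x),y)\le\tilde O\left(\frac{1+\|W_1\|_F\sqrt{R(\theta)}}{\sqrt n}+\frac{\sqrt{\log 4d}\,\sum_j|a_j|\|w_j\|_1}{n}\right).
$$

Theorem 2 does not require interpolation. Applied to an interpolant with the hinge loss, it proves (1) up to logarithmic factors in $n$, $d$ and $1/\zeta$. To see this, assume that the right side of (1) is at most 1. Proposition 1 below gives $R\ge2$ and $2\|W_1\|_F\sqrt R\ge1$, so the first term is at most three times that side. Since $\sum_j|a_j|\|w_j\|_1\le\mathcal C_1\mathcal C_2$, the second term is at most $\sqrt{\log4d}$ times its square.

The saved layer also changes which distributions the regularized minimizers learn.

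**Theorem 3 (Separation).** Let $D=2$. For every large $k$ there is a distribution in dimension $O(\log k)$ with the following properties.

(a) Suppose $n\ge Ck\log^4k$. With probability at least $1-\zeta$, every interpolant that minimizes $R(\theta)+\|\theta\|^2/k$ among interpolants, up to a factor of 2, has $\mathbb E|f_\theta(x)-y|\le\tilde O(\sqrt{k/n})$.

(b) Suppose $n\le k^2/(C\log^4k)$. With probability at least $1-1/k$, every network whose squared norm is at most twice that of the minimum-norm interpolant has $\mathbb E|f_\theta(x)-y|\ge1/2$.

Part (b) applies to the global minimizers of $L(\theta)+\kappa\|\theta\|^2$ for every $\kappa>0$. Widths are unrestricted in both parts.

## 3 Proof Sketch

Section 3.1 shows that a flat network has a sparsely active last hidden layer and turns this into a generalization bound. Section 3.2 shows that the earlier layers remain free to memorize. Deferred proofs are in Appendix B.

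### 3.1 Counting Active Neurons

The upper bounds use flatness only through the following inequalities.

**Proposition 1.** If $D=2$, then $A(x)\le\|\nabla f_\theta(x)\|^2$. For any $D$, if $|f_\theta(x)|\ge1$, then
$$
\frac1{4\Pi^2}\le A(x)\le\|\nabla f_\theta(x)\|^{2(D-1)}\qquad\text{and}\qquad\|\nabla f_\theta(x)\|^2\ge D.
$$

In particular, an interpolant with $R(\theta)=D$ is a flattest interpolant among all widths. Let
$$
\iota=10+\log(n/\zeta),\qquad\Lambda=cD\iota^4,
$$
where $c$ is a large absolute constant. A *random split* of $[N]$ is the set $I=\{i:\xi_i=1\}$ for random signs $\xi$ of one of two kinds. In an *independent* split the signs are independent and uniform. In a *paired* split $N=2n$, the first $n$ signs are independent and uniform, and $\xi_{n+i}=-\xi_i$.

A small active mass on one side of a split need not carry over to the other side. It does carry over after the shift.

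**Lemma 1.** Fix inputs $x_1,\dots,x_N$ with $N\le2n$, and let $I$ be a random split. With probability at least $1-\zeta/100$, for all $\theta$, all $w\in\mathbb R^d$ and all $s,t>0$,
$$
\sum_{i\le N}A^t(x_i)\le4\sum_{i\in I}A(x_i)+\frac{\Lambda\Pi^2}{t^2}, \tag{3}
$$
$$
\#\{i\notin I:\langle w,x_i\rangle>s\}\le3\,\#\{i\in I:\langle w,x_i\rangle>0\}+\frac{\Lambda\sqrt{\log4d}\,\|w\|_1}{s}. \tag{4}
$$

Next, networks with a small active mass correlate weakly with random signs.

**Lemma 2.** Fix inputs $x_1,\dots,x_N$ with $N\le2n$, and let $\xi_i$ be independent uniform signs. There is a random variable $X\le2\sqrt N$ with $\mathbb P[X>\sqrt\Lambda]\le e^{-2\iota}$ such that, for all $\theta$ and $t$,
$$
\Big|\sum_i\xi_if^t_\theta(x_i)\Big|\le X\,\Pi\Big(\sum_iA^t(x_i)\Big)^{1/2}.
$$

Call a point *good* if $yf_\theta(x)\ge1$ and $tA(x)\le1/2$, and *bad* if $yf_\theta^t(x)\le0$. Suppose a network is good on a random half of $N$ points and bad on the rest. Then it has a large correlation with random signs. By Lemma 1 its shifted active mass is small on all $N$ points, so Lemma 2 forces $N=\tilde O(1+\Pi^2/t)$. This bounds the VC dimension of a partial concept class and yields a fast rate.

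**Lemma 3.** With probability at least $1-\zeta$, for all $\theta$ and all $t>0$,
$$
\mathrm{err}(f_\theta^t)\le3\,\hat{\mathbb P}\big[yf_\theta(x)<1\ \text{ or }\ tA(x)>\tfrac12\big]+C\Lambda\iota^2\,\frac{1+\Pi^2/t}{n}.
$$

For Theorem 2 we must also bound the effect of the shift on test points. This is an integral of (4) over $s$. The last term of (4) is of order $1/s$ rather than $1/s^2$, by a vector balancing argument, so the integral costs only a logarithm.

**Comparison with earlier work.**

- Wei and Ma [19] control the output under a perturbation of every layer. The trace gives no such control, even at depth two (Section 6.1). We work neuron by neuron and never perturb the weights.
- Awasthi et al. [3] bounded the Rademacher complexity of two-layer networks that are promised to be sparsely active on the support of the data. Li et al. [10] removed the dimension factor by chaining with support-preserving covers. Lemma 2 is a weighted version of that argument, and we do not claim its idea. In our setting sparsity is known only on the training set, and it can fail on the population. The shift and Lemmas 1 and 3 deal with this.
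- Lemma 3 uses the partial concept classes of Alon et al. [1]. Obtaining sup-norm covers from worst-case Rademacher complexity follows Srebro et al. [16].

### 3.2 Flat Networks That Memorize

The lower bound uses a network with two kinds of paths. A *carrier* path with small weights produces the output. A *gate* path with large weights amplifies a memorized label and uses it only to switch off the wrong output neuron. No gradient flows through a neuron that is off, so the gate is nearly invisible to $R$.

**Lemma 4.** Let $\mu\ge2$, let $\beta_1,\dots,\beta_{D-1}\in(0,1]$ have product $\bar\beta\ge1/\mu$, and let $\delta=2\bar\beta\mu^{1-D}$. Let $e_\star,e_0,\dots,e_m$ be standard basis vectors and $x_i=(e_0+e_i)/\sqrt2$. For every $y\in\{-1,1\}^m$ there is a network of width at most 4 with
$$
f_\theta(e_\star)=1,\qquad f_\theta(x_i)=y_i,\qquad\|\nabla f_\theta(e_\star)\|^2=D,\qquad\|\nabla f_\theta(x_i)\|^2\le1+2\sum_l\beta_l^{-2}.
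$$
No preactivation vanishes at these points. If $m\le\delta^{-2}$ then $\max_l\|W_l\|_F\le4\mu$, and if $m\le\delta^{-1}$ then $\max_l\|W_l\|_{1,1}\le10\mu$.

*Proof of Theorem 1.* For (a), let $\epsilon=(\Pi^2R^{D-1}/n)^{1/D}$, so that $2t=(\epsilon/R)^{D-1}$. By Proposition 1, a training point with $tA(x)>1/2$ has $\|\nabla f_\theta(x)\|^2>R/\epsilon$. By Markov's inequality, at most an $\epsilon$ fraction of training points are of this kind. We also have $\Pi^2/(tn)=2\epsilon$. Proposition 1 at the training point with the smallest gradient gives $4\Pi^2R^{D-1}\ge1$, so $1/n\le4\epsilon$. Now apply Lemma 3.

For the upper bound in (b), let $\theta^*$ be the network in Definition 1. Among interpolants with all norms at most $M$, choose one whose $R$ is within a factor of 2 of the infimum. Then $\mathbb E R(\theta)\le2\mathbb ER(\theta^*)\le2r$. Part (a) with $\zeta=1/n$ and Jensen's inequality give the second term of the minimum. Since $A\le M^2$, Lemma 3 with $t=1/(2M^2)$ gives the third.

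For the lower bound, put $\mu=M/4$, $r'=r/(6D)$ and
$$
\epsilon=\frac1{16}\min\Big\{1,\Big(\frac{(\mu^2r')^{D-1}}n\Big)^{1/D},\frac{\mu^{2D}}n\Big\},\qquad\beta^{-2}=\min\Big\{\frac{r'}\epsilon,\ \mu^{2/(D-1)}\Big\}.
$$
Apply Lemma 4 with every $\beta_l=\beta$ and $m=\lfloor\delta^{-2}\rfloor$. We have
$$
4\delta^{-2}=\min\{(\mu^2r'/\epsilon)^{D-1},\ \mu^{2D}\}\ge\max\{4,\ 16\epsilon n\},
$$
so $m\ge2\epsilon n$. Give $e_\star$ probability $1-\epsilon$ and each $x_i$ probability $\epsilon/m$. For every $y$ this distribution is $(M,r)$-flat, because $\mathbb E\|\nabla f_\theta\|^2\le D+2D\epsilon\beta^{-2}\le r$.

Now draw $y$ uniformly. Each $x_i$ is missing from the sample with probability at least $1-n\epsilon/m\ge1/2$. Any learner then errs on it with probability at least $1/2$. Hence $\mathcal E_n(M,r)\ge\epsilon/4$. ∎

## 4 Counterexamples

**Proposition 2.** Let $D\ge2$. Let $x$ be uniform on the points $x_i=(e_0+e_i)/\sqrt2$, $1\le i\le2n$.

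(a) Let all labels be $1$. For every sample there is an interpolant with $R(\theta)=D$, $\mathrm{err}(f_\theta)\ge1/2$ and $\max_l\|W_l\|_{1,1}=O(n^{1/D})$. The last bound can be replaced by $\max_l\|W_l\|_F=O(n^{1/(2D)})$.

(b) Every labeling of the $2n$ points is realized by a network with $\|\nabla f_\theta(x_i)\|^2\le2D$ for all $i$ and $\max_l\|W_l\|_{1,1}=O(n^{1/(D-1)})$. The last bound can be replaced by $\max_l\|W_l\|_F=O(n^{1/(2D-2)})$.

*Proof.* Part (b) is Lemma 4 with $\beta_l=1$ and $m=2n$.

For (a), let $U$ index the points missing from the sample, so $|U|\ge n$. Let $\mathsf K_0=\sqrt2\langle e_0,x\rangle$ and $\mathsf T_0=2\sqrt2\,\mu^{-D}\sum_{i\in U}\langle e_i,x\rangle$. For a small $\varsigma>0$ define
$$
\mathsf K_l=\sigma(\mathsf K_{l-1}),\qquad\mathsf T_l=\sigma(\mu\mathsf T_{l-1}-\varsigma\mathsf K_{l-1}),\qquad f_\theta=\mathsf K_{D-1}-\mu\mathsf T_{D-1}.
$$
On the sample every $\mathsf T_l$ with $l\ge1$ is strictly inactive. Hence $f_\theta=1$ and each layer contributes 1 to $\|\nabla f_\theta\|^2$. On $U$, $f_\theta\to-1$ as $\varsigma\to0$.

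The first layer has at most $2n$ entries equal to $2\sqrt2\mu^{1-D}$. Apart from these, each layer has at most three nonzero entries, each $O(\mu)$. Take $\mu=n^{1/D}$ or $\mu=n^{1/(2D)}$. ∎

In (a) the right side of (1) is $O(n^{1/D-1/2})$. **Thus (1) is false for every $D\ge3$, even at a flattest interpolant.** Part (a) also shows that the shift in Theorem 1 and the second term in Theorem 2 cannot be dropped.

Weight decay would remove the inactive neurons in (a), but it cannot help in (b). With random labels every predictor has expected error at least $1/4$. So for $D\ge4$, (1) fails even for an interpolant chosen to minimize its right side. If $\mathcal C_l$ is read as the Frobenius norm, this happens already for $D=3$.

## 5 Extensions

### 5.1 Biases

Let $\|x\|\le1$ and $h_l=\sigma(W_lh_{l-1}+b_l)$. We count $b_l$ in the norm of layer $l$ and in the gradient.

**Proposition 3.** For networks with biases, and $n\ge2$, $M\ge8$, $r\ge6D$,
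$$
\mathcal E_n(M,r)=\tilde\Theta\Big(\min\big\{1,\ M^{D-1}\sqrt{r/n},\ M^{2D}/n\big\}\Big).
$$

*Proof.* Append a constant coordinate to the input and copy it through the first $D-2$ hidden layers. This gives a network without biases that has the same $a_j$ and $p_j$, and $\Pi^2\le(M^2+1)^{D-1}$. In the original network $A(x)=\|\nabla_{b_{D-1}}f_\theta(x)\|^2$, so $\hat{\mathbb P}[tA>1/2]\le2tR$. The upper bound follows as in Theorem 1, using Lemma 3 with $t=M^{D-1}/\sqrt{nr}$ or $t=1/(2M^2)$.

For the lower bound keep $\mu=M/4$ and $r'=r/(6D)$, and let
$$
\epsilon=\tfrac1{16}\min\{1,\ \mu^{D-1}\sqrt{r'/n},\ \mu^{2D}/n\}.
$$
Use Lemma 4 with zero biases, $\beta_l=1$ for $l\le D-2$, and $\beta_{D-1}^{-2}=\min\{r'/\epsilon,\mu^2\}$. Its proof shows that the gradient in $b_l$ has norm $(\beta_1\cdots\beta_l)^{-1}$ at $x_i$ and norm 1 at $e_\star$. Hence $\mathbb E\|\nabla f_\theta\|^2\le2D+3D\epsilon\beta_{D-1}^{-2}\le r$. Again $4\delta^{-2}\ge\max\{4,16\epsilon n\}$, so the error is at least $\epsilon/4$. ∎

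### 5.2 Smooth Activations

The convergence theorem of [7] assumes a smooth model. Smoothness does not rescue (1).

**Proposition 4.** Let $\sigma=\tanh$, $D\ge3$ and $n$ be large. Every labeling of $e_1,\dots,e_{2n}$ is realized by a network of width one with $\|\nabla f_\theta(e_i)\|^2\le2$ and $\max_l\|W_l\|_{1,1}=\tilde O(n^{1/(D-1)})$. The last bound can be replaced by $\max_l\|W_l\|_F=\tilde O(n^{1/(2D-2)})$.

*Proof.* For large $\mu$, let $\delta=(2/\mu)^{D-1}D\log\mu$, $W_1=\mu\delta\sum_iy_ie_i^\top$ and $W_2=\dots=W_{D-1}=\mu$. The absolute values of the preactivations do not depend on $i$. They satisfy $z_1=\mu\delta$ and $z_{l+1}=\mu\tanh z_l\ge\frac\mu2\min\{z_l,1\}$. By induction,
$$
z_{D-1}\ge\min\{\mu/2,\ 2(\mu/2)^{D-1}\delta\}\ge D\log\mu.
$$
Take $W_D=1/\tanh z_{D-1}\le2$. Since $\tanh'(z_{D-1})\le4\mu^{-2D}$, the gradient in each of $W_1,\dots,W_{D-1}$ has norm at most $8\mu^{-D}$. The gradient in $W_D$ has norm at most 1. Choose $\mu$ so that $2n\delta=1$, or so that $2n\delta^2=1$. ∎

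## 6 Discussion

### 6.1 The All-Layer Margin

Although (1) holds at depth two, the trace does not control the all-layer margin there. Take $k$ inputs $e_1,\dots,e_k$ with half of the labels positive, and let $a_j=y_j$ and $w_j=e_j-\frac1k\sum_{i\ne j}e_i$. This network interpolates with the smallest possible value $R=2$.

At any input, adding $4/k$ to the preactivations of the $k/2$ neurons of the wrong sign flips the prediction. The all-layer margin is therefore at most $\sqrt{8/k}$, and the margin bound of [19, Theorem 2.3] is at least of order $k/\sqrt n$. Theorem 2 gives $\tilde O(\sqrt{k/n})$. The terms discarded in [7] can thus be dominant even when (1) is correct.

### 6.2 Label Noise and Weight Decay

At depth two the regularizers complement each other. The trace alone permits memorization [20], and the norm alone can be quadratically wasteful by Theorem 3. This gap is the largest that the product $\|\theta\|^2R$ allows. If $\|\theta\|^2R\le k$ at an interpolant, then $\|\theta\|^2\le k/2$, and the norm bound of [8] already gives constant accuracy from $O(k^2)$ samples.

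In deep networks the trace misses computation that acts only by switching neurons off. By Theorem 1, a dimension-free explanation of why label noise helps at large depth must either accept a product of $D-1$ norms or use more than the Frobenius norms and the trace.

## Appendix A: Limitations

Our results concern the regularizer and its minimizers. We do not prove that label noise SGD reaches these minimizers, and the convergence theorem of [7] does not cover ReLU activations. Our upper bounds are specific to ReLU.

The lower bound in Theorem 1 uses a dimension that grows with $n$, as is usual for norm-based bounds. Better rates can hold in fixed dimension. The separation in Theorem 3 is for the absolute loss, and part (b) makes no claim about classification error.

## Appendix B: Missing Proofs

The cited results and auxiliary lemmas used here are stated in Appendix D. Let $\mathcal P$ be the class of scalar networks of depth $D-1$ whose layers have Frobenius norm at most 1. Its members take values in $[-2,2]$. Put $c_j=\|w_j\|\prod_{l\le D-2}\|W_l\|_F$, so that $p_j/c_j\in\mathcal P$ and $\sum_jc_j^2=\Pi^2$. Neurons with $a_jc_j=0$ contribute nothing to $f_\theta^t$ or $A^t$ and are ignored.

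*Proof of Proposition 1.* Let $g_l$ be the gradient of $f_\theta(x)$ in the preactivations of layer $l$, with $g_D=1$. Then $\|\nabla_{W_l}f_\theta\|_F=\|g_l\|\|h_{l-1}\|$ and $\|g_{D-1}\|^2=A(x)$. As $\|x\|\ge1$, this proves the claim for $D=2$.

Backpropagation gives $\langle g_l,h_l\rangle=f_\theta(x)$ for $1\le l<D$. If $|f_\theta(x)|\ge1$, it follows that $\|g_l\|\|h_l\|\ge1$. Regrouping the factors,
$$
\prod_{l<D}\|\nabla_{W_l}f_\theta\|_F=\|x\|\,\|g_{D-1}\|\prod_{l\le D-2}\|g_l\|\|h_l\|\ge\sqrt{A(x)}.
$$
This gives the upper bound on $A(x)$. Multiplying by $\|\nabla_{W_D}f_\theta\|=\|h_{D-1}\|$ shows that the product over all $D$ layers is at least 1. By AM-GM, $\|\nabla f_\theta\|^2\ge D$. Finally, $1\le\|g_{D-1}\|\|h_{D-1}\|\le2\Pi\sqrt{A(x)}$. ∎

*Proof of Lemma 1.* We first show that for all $p\in\mathcal P$ and $s>0$,
$$
\#\{i\notin I:p(x_i)>s\}\le3\,\#\{i\in I:p(x_i)>0\}+\Lambda/s^2. \tag{5}
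$$
This is trivial for $s\le1/n$ and for $s\ge2$. For each power of two $s\in[1/(2n),2]$, Lemma 5(a) gives a family of sets of log-size at most $CD\iota^2/s^2$. For every $p$, one of these sets contains $\{i:p(x_i)>s\}$ and is contained in $\{i:p(x_i)>0\}$. Apply Lemma 6 to this family. Rounding a general $s$ down to a power of two gives (5).

The same argument with Lemma 5(b), applied to $w/\|w\|_1$, gives (4). We used at most $8n$ families, so the failure probability is at most $8ne^{-\iota}\le\zeta/100$.

For (3), apply (5) to $p_j/c_j$ with $s=t|a_j|/c_j$, multiply by $a_j^2$ and sum over $j$. This bounds the terms with $i\notin I$. For $i\in I$ use $A^t\le A$. ∎

*Proof of Lemma 2.* Let $\mathcal Q=\{p-\tau:p\in\mathcal P,\ 0\le\tau\le2\}$, viewed as a subset of $[-4,2]^N$. Let $N_q$ be the number of positive coordinates of $q$, and define
$$
X=\sup_{q\in\mathcal Q,\ N_q\ge1}\frac{|\langle\xi,\sigma(q)\rangle|}{\sqrt{N_q}}\le2\sqrt N.
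$$
We have $f_\theta^t=\sum_ja_jc_j\sigma(q_j)$ with $q_j=(p_j-t|a_j|)/c_j$. Either $q_j\in\mathcal Q$ or $\sigma(q_j)=0$. Therefore $|\sum_i\xi_if_\theta^t(x_i)|\le X\sum_j|a_j|c_j\sqrt{N_{q_j}}$, and Cauchy-Schwarz gives the stated inequality.

It remains to bound $X$. Let $s_k=4\cdot2^{-k}$, and let $K$ be the first index with $s_K\le2/n$. Then $s_K>1/n$ and $K\le2\iota$. For $1\le k\le K$, let $q^{(k)}$ approximate $q$ within $s_k$ in the cover from Lemma 5(c), and let $q^{(0)}=0$. Put $u_k=\sigma(q^{(k)}-s_k)$. Then $u_0=0$ and, coordinatewise,
$$
\sigma(q)-2s_k\le u_k\le\sigma(q).
$$
So $u_k$ vanishes wherever $q\le0$, and $\|u_k-u_{k-1}\|_2\le4s_k\sqrt{N_q}$.

As $q$ varies, $u_k-u_{k-1}$ takes at most $\exp(CD\iota^2/s_k^2)$ values $v$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-2\iota}$, all of them at all levels satisfy $|\langle\xi,v\rangle|\le C\sqrt D\,\iota\|v\|_2/s_k$. Each level then contributes at most $C\sqrt D\,\iota\sqrt{N_q}$. The remainder $\sigma(q)-u_K$ contributes at most $2s_KN\le8$. Hence $X\le C\sqrt D\,\iota^2\le\sqrt\Lambda$. ∎

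In the next two proofs we draw $2n$ i.i.d. points and a paired split $I$. The points in $I$ form the training set, and the others form an independent ghost sample with average $\hat{\mathbb E}'$. We condition on the $2n$ points.

*Proof of Lemma 3.* Fix $V\ge1$. Each pair $(\theta,t)$ with $\Pi^2/t\le V$ defines a partial concept on $[2n]$, positive on the bad points and negative on the good points. These sets are disjoint, because (2) gives $yf_\theta^t(x)\ge1/2$ at a good point.

Suppose $N$ points are shattered, and draw independent signs $\xi_i$ on them. With positive probability, (3) holds for the split $J=\{i:\xi_i=1\}$, Lemma 2 holds with $X\le\sqrt\Lambda$ for the signs $\xi_iy_i$, and $|J|\ge N/2$. Fix such signs. Choose $(\theta,t)$ that is good on $J$ and bad on the other shattered points. Then
$$
\frac N4\le\sum_i\xi_iy_if_\theta^t(x_i)\le\sqrt\Lambda\,\Pi\Big(\frac{2N}t+\frac{\Lambda\Pi^2}{t^2}\Big)^{1/2}\le\sqrt{2\Lambda VN}+\Lambda V\le\frac N8+5\Lambda V.
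$$
So the VC dimension is at most $40\Lambda V$.

By Fact 2, a family of log-size at most $C\Lambda V\iota^2$ separates these partial concepts. By Lemma 6, with probability at least $1-e^{-\iota}$, every such $(\theta,t)$ satisfies
$$
\#\{\text{bad ghost points}\}\le3\,\#\{\text{training points that are not good}\}+C\Lambda V\iota^2.
$$
Take a union bound over the powers of two $V\in[1,2n]$. The claim is trivial when $\Pi^2/t>n$. Lemma 7 replaces the ghost sample by the population. ∎

*Proof of Theorem 2.* Here $\Pi=\|W_1\|_F$, and $\hat{\mathbb E}A\le R$ by Proposition 1. Given $\theta$, let $B=1+\Pi\sqrt R\le2\sqrt n$ and $t=\Pi^2/(B\sqrt n)$. If $\Pi=0$, then $f_\theta^t=f_\theta=0$ and any $t$ will do. We work on the event of Lemma 1, where (3) gives
$$
\Pi^2\sum_{i\le2n}A^t(x_i)\le4n\Pi^2R+\Lambda nB^2\le5\Lambda nB^2. \tag{6}
$$

*The shifted network.* For a power of two $b\in[1,4\sqrt n]$, let $\mathcal F_b$ consist of all shifted networks for which the left side of (6) is at most $5\Lambda nb^2$. This class does not depend on the split. It is bounded on the $2n$ points because $|f^t_\theta|\le2\Pi\sqrt{A^t}$. Let $\varphi_i(z)=\ell(z,y_i)-\ell(0,y_i)$ and
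$$
Y_b=\sup_{f\in\mathcal F_b}\Big|\sum_{i\le n}\xi_i\varphi_i(f(x_i))\Big|,\qquad F(z)=\Big(\frac z{b\sqrt{5\Lambda n}}-\sqrt\Lambda\Big)_+.
$$
By Fact 4 and Lemma 2,
$$
\mathbb EF(Y_b/2)\le\mathbb E(X-\sqrt\Lambda)_+\le2\sqrt n\,e^{-2\iota}\le e^{-\iota}.
$$
Markov's inequality gives $Y_b\le9\Lambda b\sqrt n$ with probability at least $1-e^{-\iota}$. The same holds for the sum over $i>n$. By Hoeffding's inequality, each half of $\sum_i\xi_i\ell(0,y_i)$ is at most $\sqrt{2n\iota}$ in absolute value with probability at least $1-2e^{-\iota}$.

These events hold for all $b$ with probability at least $1-\zeta/100$. Choosing $b\in[B,2B]$ and using (6),
$$
\hat{\mathbb E}'\ell(f_\theta^t(x),y)-\hat{\mathbb E}\,\ell(f_\theta^t(x),y)\le C\Lambda B/\sqrt n.
$$

*Removing the shift.* On the training set, (2) gives $\hat{\mathbb E}|f_\theta-f_\theta^t|\le tR\le B/\sqrt n$. On the ghost sample we use $\sigma(p)-\sigma(p-\tau)=\int_0^\tau\mathbf 1\{p>s\}\,ds$. Let $v_j=\|w_j\|_1$ and $\Lambda'=\Lambda\sqrt{\log4d}$. Since $p_j\le2v_j$, (4) gives
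$$
\hat{\mathbb E}'|f_\theta-f_\theta^t|\le3t\,\hat{\mathbb E}A+\sum_j|a_j|\int_0^{2v_j}\min\Big\{1,\frac{\Lambda'v_j}{ns}\Big\}ds\le\frac{3B}{\sqrt n}+\frac{\Lambda'\iota}n\sum_j|a_j|v_j,
$$
where we split the integral at $v_j/n$. As $\ell$ is 1-Lipschitz, this proves the theorem with $\hat{\mathbb E}'$ in place of $\mathbb E$. The loss of $f_\theta$ lies in $[0,1+2\sum_j|a_j|v_j]$, so Lemma 7 completes the proof. ∎

*Proof of Lemma 4.* Define the linear forms
$$
\mathsf E_0=\langle e_\star,x\rangle,\qquad\mathsf K_0=\sqrt2\langle e_0,x\rangle,\qquad\mathsf S_0=\sqrt2\,\delta\sum_{i=1}^my_i\langle e_i,x\rangle.
$$
Each layer $1\le l\le D-2$ has the four neurons
$$
\mathsf E_l=\sigma(\mathsf E_{l-1}-\mathsf K_{l-1}),\qquad\mathsf K_l=\sigma(\beta_l\mathsf K_{l-1}-\mathsf E_{l-1}),\qquad\mathsf G_l^\pm=\sigma(\pm\mu\mathsf S_{l-1}-\mathsf E_{l-1}),
$$
and we write $\mathsf S_l=\mathsf G_l^+-\mathsf G_l^-$. The last hidden layer has $\mathsf E_{D-1}$, defined in the same way, and
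$$
\mathsf O^\pm=\begin{cases}\sigma(\beta_{D-1}\mathsf K_{D-2}-\mu\mathsf G^\mp_{D-2}-\mathsf E_{D-2})&\text{if }D\ge3,\\ \sigma(\pm\mu\mathsf S_0/2-\mathsf E_0)&\text{if }D=2.\end{cases}
$$
The output is $f_\theta=\mathsf E_{D-1}+(\mathsf O^+-\mathsf O^-)/\bar\beta$.

*Values.* At $e_\star$, every $\mathsf E_l$ equals 1 and every other preactivation equals $-1$. So $f_\theta=1$ and $\|\nabla f_\theta\|^2=D$.

At $x_i$, write $\bar\beta_l=\beta_1\cdots\beta_l$. The preactivation of $\mathsf E_l$ is $-\bar\beta_{l-1}$, that of $\mathsf K_l$ is $\bar\beta_l$, and that of $\mathsf G_l^\pm$ is $\pm y_i\mu^l\delta$. Since $\mu^{D-1}\delta=2\bar\beta$, the preactivation of $\mathsf O^\pm$ is $\pm y_i\bar\beta$. So $f_\theta(x_i)=y_i$, and no preactivation vanishes.

*Gradients.* At $x_i$, the active gate in layer $D-2$ feeds only the inactive output neuron, and earlier gates feed only later gates. Hence $g_l$ is supported on $\mathsf K_l$, or on the active output neuron when $l=D-1$, and $\|g_l\|=1/\bar\beta_l$. For $1\le l\le D-2$ we have $\mu^l\delta\le2\bar\beta/\mu\le\bar\beta_l$, so $\|h_l\|^2\le2\bar\beta_l^2$. Thus layer $l<D$ contributes at most $2\beta_l^{-2}$ to $\|\nabla f_\theta\|^2$. The last layer contributes $\bar\beta^2\le1$.

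*Norms.* Each layer after the first has at most 10 nonzero entries, each at most $\mu$ in absolute value. The first layer has $\|W_1\|_F^2\le8+4\mu^2\delta^2m$ and $\|W_1\|_{1,1}\le7+3\mu\delta m$. ∎

## Appendix C: Proof of Theorem 3

For part (b) we show that interpolating the sample takes less norm than correlating with the target. Ardeshir et al. [2] used this pattern of argument for parities. Here the target must also be computed by a flat network.

### C.1 The Distribution

Let $d_0=\lceil65\log k\rceil$, $J=\lceil\log_2k\rceil$, $s=1/(16\sqrt{d_0})$ and $\Delta=s/(2\sqrt J)$. Then $J\Delta\le1/32$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^{d_0}$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, since $k^2e^{-d_0/32}<1$.

Draw $j\in[k]$ uniformly and $b\sim\mathrm{Bin}(J,1/2)$. Draw $\gamma\sim N(0,s^2(I-v_jv_j^\top))$ conditioned on $\|\gamma\|\le1/4$. Set
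$$
u=(1+\Delta b)v_j+\gamma,\qquad x=(1,u),\qquad y=(-1)^b.
$$
Then $\|u\|\le1.3$, so Assumption 1 holds. The conditioning removes an event of probability $\mathbb P[\chi^2_{d_0-1}>16d_0]\le2^{d_0/2}e^{-4d_0}\le k^{-2}$.

### C.2 A Flat Network

Let $\psi$ vanish on $(-\infty,1-3\Delta/4]$ and equal $(-1)^b$ within $\Delta/4$ of $1+\Delta b$, for $0\le b\le J$. Interpolate linearly between these intervals and extend by a constant on the right. Then $\psi$ is a sum of $2J+2$ ReLUs with coefficients at most $4/\Delta$ in absolute value.

We have $\langle v_j,u\rangle=1+\Delta b$ and $\langle v_i,u\rangle\le0.6$ for $i\ne j$. Therefore $\sum_{i\le k}\psi(\langle v_i,u\rangle)=y$. This network has $k(2J+2)$ neurons, and at most $2J+2$ are active on any input in the support. Rescale each neuron so that $a^2=\|w\|^2\le8/\Delta$. The resulting $\theta^*$ satisfies
$$
R(\theta^*)+\|\theta^*\|^2/k\le CJ/\Delta\le C\log^2k
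$$
on every sample.

Any $\theta$ as in part (a) therefore has $R(\theta)\le C\log^2k$ and $\|\theta\|^2\le Ck\log^2k$. Also $\sum_j|a_j|\|w_j\|_1\le\sqrt d\,\|\theta\|^2$ with $d=d_0+1$. Theorem 2 with the absolute loss gives part (a).

### C.3 Every Neuron Has Small Correlation

We claim that for every unit vector $(w_0,w)$,
$$
\big|\mathbb E[y\,\sigma(w_0+\langle w,u\rangle)]\big|\le8/k. \tag{7}
$$
If $w=0$, the left side vanishes. Otherwise at most one index $j$ has $\langle w,v_j\rangle^2>\frac34\|w\|^2$, because the Gram matrix of two of the $v_j$ has norm at most $5/4$. That index contributes at most $2/k$.

Fix any other $j$, and first drop the conditioning on $\gamma$. Then $\langle w,\gamma\rangle$ is Gaussian with standard deviation $\rho\in[s\|w\|/2,1]$. Let $H(z)=\mathbb E\,\sigma(z+\langle w,\gamma\rangle)$. Its second derivative is a Gaussian density, so Fourier inversion gives
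$$
|H^{(J)}|\le\frac1{2\pi}\int|\omega|^{J-2}e^{-\rho^2\omega^2/2}\,d\omega\le\rho^{1-J}J^{J/2}.
$$
With $\alpha=\langle w,v_j\rangle$, the correlation given $j$ is $2^{-J}\sum_b(-1)^b\binom Jb H(w_0+\alpha+\alpha\Delta b)$. The sum is a finite difference of order $J$, so the correlation is at most
$$
\Big(\frac{|\alpha|\Delta}2\Big)^J\rho^{1-J}J^{J/2}\le\Big(\frac{\Delta\sqrt J}s\Big)^J=2^{-J}\le\frac1k
$$
in absolute value. The neuron has second moment at most 4. By Cauchy-Schwarz, restoring the conditioning changes the bound to $(1/k+2/k)/(1-k^{-2})\le6/k$. This proves (7).

Summing over neurons, every network satisfies
$$
\mathbb E|f_\theta(x)-y|\ge1-\mathbb E[yf_\theta(x)]\ge1-4\|\theta\|^2/k. \tag{8}
$$

### C.4 Interpolation with Small Norm

Let $n\le k^2$. For any center $z$, the unconditioned Gaussian satisfies $\mathbb E\exp(-4\|\gamma-z\|^2/s^2)\le3^{1-d_0}$. By Markov's inequality it lies within $1/100$ of $z$ with probability at most $3e^{-0.9d_0}$. Conditioning at most doubles this. By a union bound over pairs, with probability at least $1-1/k$ the sample points $u_i$ are at distance at least $1/100$ from each other.

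On this event let $\omega\sim N(0,2\cdot10^4\log(2n)I)$ and $K_{il}=\mathbb E e^{\mathrm i\langle\omega,u_i-u_l\rangle}$. The off-diagonal entries of $K$ lie in $[0,1/(2n)]$, so $K\succeq I/2$. Write $y$ for the vector of labels and let $\Psi(\omega)=\sum_l(K^{-1}y)_l\,e^{-\mathrm i\langle\omega,u_l\rangle}$. Then
$$
y_i=\mathbb E\operatorname{Re}\big[\Psi(\omega)e^{\mathrm i\langle\omega,u_i\rangle}\big],\qquad\mathbb E|\Psi|^2=y^\top K^{-1}y\le2n.
$$

We convert the cosines into neurons, in the manner of Barron [5]. Let $\mathcal K\subset\mathbb R^n$ be the convex hull of the vectors $\pm(\sigma(\langle w,x_i\rangle))_{i\le n}$ with $\|w\|=1$. This set is compact. For $G(z)=\cos(\|\omega\|z+\phi)$ and $|z|\le2$, Taylor's formula gives
$$
G(z)=G(-2)+G'(-2)\,\sigma(z+2)+\int_{-2}^2G''(\tau)\,\sigma(z-\tau)\,d\tau.
$$
Take $z=\langle\omega,u_i\rangle/\|\omega\|$ and use the constant coordinate of $x$ for the offsets. This shows that $(\cos(\langle\omega,u_i\rangle+\phi))_{i\le n}$ lies in $C(1+\|\omega\|^2)\mathcal K$.

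Hence $y\in B\mathcal K$ with $B=C\,\mathbb E[|\Psi|(1+\|\omega\|^2)]\le C\sqrt n\log^2k$, by Cauchy-Schwarz. A point of $\mathcal K$ is a finite convex combination, so after balancing each neuron we obtain an interpolant with $\|\theta\|^2\le2B$. Every network in part (b) then has $\|\theta\|^2\le4B\le k/8$, and (8) completes the proof. ∎

## Appendix D: Cited Results and Additional Lemmas

A *partial concept* on a finite set $Z$ is a pair of disjoint subsets, called positive and negative. A class of them *shatters* $Z'\subset Z$ if it realizes every division of $Z'$ into positive and negative points. Its VC dimension is the size of the largest shattered set. A set *separates* a partial concept if it contains all its positive points and none of its negative points.

**Fact 1** ([8, Theorem 1]). For inputs of norm at most 2 and independent uniform signs, $\mathbb E\sup_{p\in\mathcal P}\sum_{i\le m}\xi_ip(x_i)\le5\sqrt{Dm}$.

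**Fact 2** (Quasipolynomial Sauer-Shelah-Perles lemma [1]). If a class of partial concepts on $Z$ has VC dimension at most $V$, there is a family of at most $\exp(C(V+1)\log^2(2|Z|))$ sets such that each concept is separated by one of them.

**Fact 3** ([4]). For any $x_1,\dots,x_m\in\mathbb R^d$ of norm at most 2, there are signs $\xi_i$ with $\|\sum_i\xi_ix_i\|_\infty\le C\sqrt{\log4d}$.

**Fact 4** ([9, Theorem 4.12]). Let $F:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing, let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $T\subset\mathbb R^n$ be bounded. Then
$$
\mathbb EF\Big(\tfrac12\sup_{z\in T}\Big|\sum_i\xi_i\varphi_i(z_i)\Big|\Big)\le\mathbb EF\Big(\sup_{z\in T}\Big|\sum_i\xi_iz_i\Big|\Big).
$$

**Lemma 5.** Fix inputs $x_1,\dots,x_N$ with $N\le2n$, and let $1/(2n)\le s\le4$.

(a) The partial concepts $(\{i:p(x_i)>s\},\{i:p(x_i)\le0\})$, $p\in\mathcal P$, are separated by a family of log-size at most $CD\iota^2/s^2$.

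(b) For the functions $p=\langle w,\cdot\rangle$ with $\|w\|_1\le1$, log-size $C\iota^2\sqrt{\log4d}/s$ suffices.

(c) The class $\mathcal Q=\{p-\tau:p\in\mathcal P,\ 0\le\tau\le2\}$ has a sup-norm cover on these inputs with radius $s$ and log-size at most $CD\iota^2/s^2$.

*Proof.* (a) Suppose $m$ points are shattered. For each sign vector, some $p$ has $\xi_i(p(x_i)-s/2)\ge s/2$ at all of them. Summing, taking expectations and using Fact 1 gives $ms/2\le5\sqrt{Dm}$. Now apply Fact 2.

(b) Suppose $m$ points are shattered, and take signs $\xi$ from Fact 3. Let $w$ and $w'$ realize the patterns $\xi$ and $-\xi$. Then $ms\le\langle w-w',\sum_i\xi_ix_i\rangle\le C\sqrt{\log4d}$. Apply Fact 2.

(c) Let $Z=[N]\times(\frac s2\mathbb Z\cap[-4,4])$. Declare $(i,z)$ positive for $q$ if $q(x_i)\ge z+s/2$, and negative if $q(x_i)\le z$. As in (a), a shattered set of size $m$ satisfies $ms/4\le5\sqrt{Dm}+2\sqrt m$. Fact 2 gives a separating family of log-size at most $CD\iota^2/s^2$.

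If $q'(x_i)\ge q(x_i)+s$, then some $(i,z)$ is negative for $q$ and positive for $q'$. So two functions separated by the same set are within $s$ at every input. Choose one function for each set that is used. ∎

**Lemma 6.** Let $\mathcal U$ be a fixed family of subsets of $[N]$ and let $I$ be a random split. With probability at least $1-e^{-\iota}$, every $U\in\mathcal U$ satisfies $|U\setminus I|\le3|U\cap I|+2\log|\mathcal U|+2\iota$.

*Proof.* The expectation of $\exp(\frac12|U\setminus I|-\frac32|U\cap I|)$ factors over the independent signs. Each factor is $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. Apply Markov's inequality and a union bound. ∎

**Lemma 7.** Let $S$ and $S'$ be independent samples of size $n$, and let $G_\alpha$ be functions with values in $[0,b_\alpha]$. Suppose that with probability at least $1-\zeta/16$ we have $\hat{\mathbb E}'G_\alpha\le U_\alpha(S)$ for all $\alpha$. Then with probability at least $1-\zeta$ we have $\mathbb EG_\alpha\le U_\alpha(S)+2b_\alpha/n$ for all $\alpha$.

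*Proof.* We use the standard fourth moment method. Fix $\alpha$, and let $Y=n(\hat{\mathbb E}'G_\alpha-\mathbb EG_\alpha)$ have variance $v$. We claim that $\mathbb P[Y\ge-2b_\alpha]\ge1/16$. If $v\le b_\alpha^2$, this follows from Chebyshev's inequality. Otherwise $\mathbb EY^4\le3v^2+b_\alpha^2v\le4v^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\sqrt v/2$, so $\mathbb EY_+\ge\sqrt v/4$. By Cauchy-Schwarz, $\mathbb P[Y>0]\ge1/16$.

If the conclusion fails for $S$, choose an $\alpha$ that violates it. By the claim, $\hat{\mathbb E}'G_\alpha>U_\alpha(S)$ with conditional probability at least $1/16$. So such samples $S$ have probability at most $\zeta$. ∎
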